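# The Performance Ratio of the Iterated 1-Steiner Heuristic in the Rectilinear Plane is 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $R$ be a set of $n$ terminals in a metric space. The Iterated 1-Steiner heuristic of Kahng and Robins repeatedly adds the point that most shortens the minimum spanning tree. On quasi-bipartite graphs its ratio is known to be at most $\frac32$. In the rectilinear plane, for which it was designed, and in general graphs, no guarantee better than that of the spanning tree itself appears to have been proved. We show that its worst-case ratio in the rectilinear plane is exactly $\frac43$, however ties are broken. We also show that its ratio is less than $1.965$ in every finite metric, and less than $1.37$ on quasi-bipartite graphs. All three guarantees hold after $O(n)$ iterations, with no scaling of the weights. Our bounds concern the original rule of adding a best point. If any improving point may be added, the ratio in general metrics is $2$.

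**Key words:** Steiner tree, rectilinear metric, local search, Iterated 1-Steiner heuristic, performance ratio.

## 1 Introduction

Let $(V,w)$ be a metric space and $R\subseteq V$ a set of $n\ge2$ *terminals*. A *Steiner tree* is a spanning tree of a finite superset of $R$, and $opt$ denotes the least weight of such a tree. The space will be either the *rectilinear plane*, that is, $\mathbb R^2$ with the $\ell_1$ distance, or the shortest-path metric of a finite graph. The graph is *quasi-bipartite* if no edge joins two nonterminals.

Kahng and Robins [7, 8] introduced the Iterated 1-Steiner heuristic for rectilinear routing, where its variants come very close to the optimum in experiments [5]. The work of Rajagopalan and Vazirani [10] implies that its ratio on quasi-bipartite graphs is at most $\frac32$. Rizzi [11] and Robins and Zelikovsky [13] gave other proofs, and Rizzi used bit scaling to attain this bound in polynomial time. His proof rests on the fact that, if no single point helps, then no set of points helps. This fails both in the plane and in general graphs.

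To our knowledge, the best upper bounds for the heuristic in these two settings were those of the minimum spanning tree of $R$, namely $\frac32$ [6] and $2$. The best lower bound we know of in the plane is $1.3$. It comes from a construction of Berman, Fößmeier, Karpinski, Kaufmann and Zelikovsky [2] (see also [8]), who placed the ratio of Zelikovsky's triple contraction algorithm between $1.3$ and $1.3125$.

In this paper we determine the ratio of the heuristic in the rectilinear plane: it is $\frac43$. The upper bound follows from a new inequality for rectilinear Steiner trees, and the lower bound from a recursive construction. We then prove that the heuristic beats the factor $2$ in every graph, and we improve the quasi-bipartite bound from $\frac32$ to $1.367$. We do not claim that these last two bounds are tight. Other algorithms have better guarantees [1, 4, 13, 16]; our subject is the heuristic itself.

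**Notation and key lemma.** For a finite $S\subseteq V$, let $mst(S)$ be the weight of a minimum spanning tree of $S$. Put
$$gain_S(x)=mst(S)-mst(S\cup\{x\}),\qquad g(S)=\max_{x\in V}gain_S(x)\ge0 .$$
The *$t$-components* of $S$ are the components of the graph on $S$ formed by the pairs at distance at most $t$. Let $u_S(y,z)$ be the least $t$ for which $y$ and $z$ lie in one $t$-component. This is an ultrametric.

For any ultrametric $v$ (zero distances are allowed), $v(K)$ denotes the weight of a minimum spanning tree of $K$ under $v$. Let $\rho_S(K,t)$ be the number of $t$-components of $S$ that meet $K$, minus one. By Kruskal's algorithm,
$$u_S(K)=\int_0^\infty\rho_S(K,t)\,dt,\qquad u_S(S)=mst(S).$$

The *star cost* of $K$ is $c(K)=\min_{x\in V}\sum_{y\in K}w(x,y)$, and a minimizer is a *center* of $K$. In the plane, a coordinatewise median is a center. A family $\mathcal H$ of subsets of $R$ *connects* $R$ if the hypergraph $(R,\mathcal H)$ is connected. It is a *hypertree* if moreover $\sum_{K\in\mathcal H}(|K|-1)=|R|-1$. We write $c(\mathcal H)=\sum_{K\in\mathcal H}c(K)$.

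**Lemma 1** *Let $\nu(t)$ be the number of $t$-components of $S$ that have a point within distance $t$ of $x$. Then*
$$gain_S(x)=\int_0^\infty(\nu(t)-1)\,dt=\max_{\emptyset\ne K\subseteq S}\Big(u_S(K)-\sum_{y\in K}w(x,y)\Big).$$
*Hence $g(S)=\max_K(u_S(K)-c(K))$. In the rectilinear plane both maxima are attained with $|K|\le4$, and any $x\notin S$ has degree at most $4$ in some minimum spanning tree of $S\cup\{x\}$.*

*Proof:* Adding $x$ lowers the number of $t$-components by $\nu(t)-1$, which gives the first equality. For every $K$,
$$\rho_S(K,t)\le\nu(t)-1+|\{y\in K:w(x,y)>t\}|.$$
If $x\in S$, equality holds for $K=\{x\}$. Otherwise it holds for the set $K$ of neighbors of $x$ in any minimum spanning tree of $S\cup\{x\}$. Indeed, each component counted by $\nu(t)$ contains a neighbor at distance at most $t$, and a neighbor at a larger distance shares its $t$-component with no other neighbor. Integration gives the second equality.

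The degree bound is well known [12]. The two diagonals through $x$ define four closed quadrants. If $y,z$ lie in one quadrant and $w(x,y)\le w(x,z)$, then $w(y,z)\le w(x,z)$. So $x$ needs at most one edge into each quadrant. $\square$

## 2 The Iterated 1-Steiner heuristic

---

**Algorithm 1** ITERATED_1-STEINER $(V,R,w)$

1. $S\leftarrow R$; $T\leftarrow$ a minimum spanning tree of $S$;
2. **while** $g(S)>0$ **do**
3. &emsp; add to $S$ a point $x$ with $gain_S(x)=g(S)$; recompute $T$;
4. &emsp; as long as some nonterminal has degree at most two in $T$, delete it from $S$ and recompute $T$;
5. **return** $T$;

---

Ties are broken arbitrarily. Step 4 never increases $mst(S)$ and never decreases $u_S$ on the remaining points. The version studied in [11] allows any point of positive gain in step 3; we return to it in Section 6.

The next theorem follows from two lemmas, which are stated after it and proved in Sections 3 and 4.

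**Theorem 2** *In the rectilinear plane, Algorithm 1 returns a tree of weight at most $\frac43\,opt$.*

*Proof:* Apply Lemma 3 to the hypertree given by Lemma 4. $\square$

**Lemma 3** *Let $\mathcal H$ be a hypertree on a set $R$ in the rectilinear plane. After $\lceil(n-1)/6\rceil$ iterations, or at termination if that comes first, $mst(S)\le\frac13\big(2\,mst(R)+c(\mathcal H)\big)$.*

**Lemma 4** *Every set $R$ of terminals in the rectilinear plane has a hypertree $\mathcal H$ with $2\,mst(R)+c(\mathcal H)\le4\,opt$.*

## 3 A proof of Lemma 3

We adapt the contraction argument of Zelikovsky [15]. The heuristic contracts nothing, so the contractions take place only in the analysis.

To *contract* a pair $ab$ in an ultrametric $v$ on $R$ is to merge, for every $t$, the classes of $a$ and $b$ under the relation $v\le t$. This increases no distance and lowers $v(R)$ by exactly $v(a,b)$.

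We maintain an ultrametric $v$ on $R$ and a map $r:S\to R$, equal to the identity on $R$, such that
$$v(r(y),r(z))\le u_S(y,z)\qquad\text{for all }y,z\in S.\tag{1}$$
Initially $v=u_R$. When $x$ is added, take a minimum spanning tree of $S\cup\{x\}$ in which $x$ has neighbors $y_1,\dots,y_d$ with $d\le4$. Contract the pairs $r(y_1)r(y_i)$ for $2\le i\le d$, and put $r(x)=r(y_1)$. Every edge $yz$ of this tree now satisfies $v(r(y),r(z))\le w(y,z)$, so (1) is preserved. Step 4 preserves it too.

We also maintain a family $\mathcal C$ that connects $R$, initially $\mathcal H$. Its members are *intact* sets, which are sets of $\mathcal H$ of size at least three, and pairs. An intact set $K$ has price $c(K)$, and a pair has as its price its current $v$-distance. Let
$$\Phi=v(R)-price(\mathcal C).$$
Initially $\Phi\ge mst(R)-c(\mathcal H)$. When no intact set remains, $\Phi\le0$.

To *break* an intact set $K$ is to replace it by the pairs of a minimum spanning tree of $K$ under $v$. In an iteration that starts with the set $S$, this lowers $\Phi$ by
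$$v(K)-c(K)\le u_S(K)-c(K)\le g(S).$$

Each contraction can be paid for by breaking at most one set. If $v(a,b)=0$, the contraction changes nothing. Otherwise, imagine all intact sets broken, and take a simple path from $a$ to $b$ in the resulting connected multigraph. Some edge $e$ of this path has $v(e)\ge v(a,b)$. Break only the set that contributed $e$, if there is one, and replace $e$ by the pair $ab$. The family still connects $R$. After the contraction, $ab$ has price zero and no price has risen. So, apart from the breaking, $\Phi$ has not decreased.

An iteration makes at most three contractions. After them, break further sets until three have been broken in this iteration or none is left. Thus an iteration lowers $\Phi$ by at most three times its gain.

There are at most $(n-1)/2$ intact sets at the start, so none survives $\lceil(n-1)/6\rceil$ iterations. If the algorithm stops sooner, then $g(S)=0$, and the remaining sets can be broken without lowering $\Phi$. In both cases the total gain is at least $\frac13(mst(R)-c(\mathcal H))$. $\square$

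## 4 A proof of Lemma 4

A *comb* is a sequence of points $z_i=(x_i,(-1)^ih_i)$, $0\le i\le k$, with $k\ge2$ and $x_0\le\dots\le x_k$, or an isometric image of such a sequence. The *heights* $h_i$ are nonnegative, except that one of $h_0,h_k$ may be negative, subject to $h_0\ge-h_1$ and $h_k\ge-h_{k-1}$. Put
$$\delta_i=x_{i+1}-x_i,\qquad X=x_k-x_0,\qquad H=\sum_{i=1}^{k-1}h_i,\qquad h^+=\max(h,0).$$
The *length* of the comb is $X+H+h_0^++h_k^+$.

Splitting a Steiner tree at its terminals gives its *full components*. As in [2], we work with the following theorem of Hwang [6]; see also [14].

> Some optimal rectilinear Steiner tree has the property that each full component either is a single edge, or spans a comb and has weight equal to the length of that comb.

A negative end height represents Hwang's second type of component, in which a segment is attached to the short leg.

Call the end $z_0$ *low* if $h_0\le h_2$. Put $\eta_0=2h_0^+$ if it is low and $\eta_0=4h_0^+$ otherwise. Define $\eta_k$ symmetrically, comparing $h_k$ with $h_{k-2}$. We prove a statement strengthened for induction.

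**Lemma 5** *Every comb has spanning trees $T_1,\dots,T_4$ and a hypertree $\mathcal H$ such that each of $z_0z_1$ and $z_{k-1}z_k$ belongs to at least two of the trees, and*
$$\tfrac12\sum_{j=1}^4w(T_j)+c(\mathcal H)\le4X+4H+\eta_0+\eta_k.\tag{2}$$

*Proof:* We use induction on $k$ and the formulas
$$\begin{aligned}
w(z_i,z_{i+1})&=\delta_i+h_i+h_{i+1},\\
w(z_i,z_{i+2})&=\delta_i+\delta_{i+1}+|h_i-h_{i+2}|,\\
c(\{z_i,z_{i+1},z_{i+2}\})&=\delta_i+\delta_{i+1}+h_{i+1}+\max(h_i,h_{i+2}).
\end{aligned}$$

*Case 1: $k=2$.* By symmetry assume $h_0\le h_2$, so that $h_2\ge0$. Take each of the trees $\{z_0z_1,z_0z_2\}$ and $\{z_1z_2,z_0z_2\}$ twice, and let $\mathcal H$ consist of the whole triple. The left side of (2) is $4X+3h_1+4h_2-h_0$. If $h_0<h_2$, then $\eta_2=4h_2$, and (2) follows from $-h_0\le h_1$. If $h_0=h_2$, it follows from $\eta_0+\eta_2=4h_2$.

*Case 2: $k\ge3$, and $h_1\le h_3$ or $h_{k-1}\le h_{k-3}$.* By symmetry assume $h_1\le h_3$. Apply induction to $z_1,\dots,z_k$, whose end $z_1$ is low. Restoring $z_0$ raises the right side of (2) by $4\delta_0+2h_1+\eta_0$.

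Add $z_0z_1$ to all four trees and to $\mathcal H$. In two of the trees that contain $z_1z_2$, replace that edge by $z_0z_2$. The edge $z_{k-1}z_k$ is not affected. The left side rises by
$$3w(z_0,z_1)+w(z_0,z_2)-w(z_1,z_2)=4\delta_0+2h_1+\big(3h_0+|h_0-h_2|-h_2\big).$$
The bracket equals $2h_0$ if $z_0$ is low and $4h_0-2h_2$ otherwise. So it is at most $\eta_0$.

*Case 3: $h_i\le\min(h_{i-2},h_{i+2})$ for some $2\le i\le k-2$.* Apply induction to $z_0,\dots,z_i$ and to $z_i,\dots,z_k$, and take unions. The end $z_i$ is low in both combs, so the two right sides add up to the right side of (2).

Suppose none of these cases applies. Then $h_1>h_3>h_5>\cdots$ and $h_{k-1}>h_{k-3}>\cdots$. For even $k$ these chains contradict each other. So $k$ is odd, the even-indexed heights increase, and the odd-indexed heights decrease.

*Case 4: $k=3$.* Take each of $\{z_0z_1,z_2z_3,z_0z_2\}$ and $\{z_0z_1,z_2z_3,z_1z_3\}$ twice. Half their total weight is
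$$3X-\delta_1+3H+h_0+h_3.$$
Let $\mathcal H$ consist of the whole quadruple. The star at $(x_1,0)$ shows that $c(\mathcal H)\le X+\delta_1+H+|h_0|+|h_3|$. The two expressions add up to $4X+4H+2h_0^++2h_3^+$.

*Case 5: $k\ge5$.* Let $T_1$ be the path $z_0z_1\cdots z_k$. Obtain $T_2$ from it by replacing $z_1z_2$ with $z_0z_2$, and $z_{k-2}z_{k-1}$ with $z_{k-2}z_k$. Let $T_3$ and $T_4$ consist of all the edges $z_iz_{i+2}$, together with $z_0z_1$ and $z_{k-1}z_k$ respectively. With $E=\delta_0+\delta_{k-1}+h_0+h_k$, we have
$$\begin{aligned}
w(T_1)+w(T_2)&=2X+4H-h_1-h_{k-1}+E,\\
w(T_3)+w(T_4)&=4X+3h_1+3h_{k-1}-E.
\end{aligned}$$
Let $\mathcal H$ consist of $\{z_0,z_1,z_2\}$, $\{z_2,z_3\}$, and the triples $\{z_i,z_{i+1},z_{i+2}\}$ for $i=3,5,\dots,k-2$. Then $c(\mathcal H)=X+H+h_2+h_3$. The left side of (2) is therefore
$$4X+3H+h_1+h_2+h_3+h_{k-1}\le4X+4H.\qquad\square$$

*Proof of Lemma 4:* The right side of (2) is at most four times the length of the comb. A component that is a single edge is used in all four trees and in the hypertree, which costs three times its weight. Take unions over the full components. Each of the four resulting spanning trees of $R$ weighs at least $mst(R)$. $\square$

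## 5 A matching lower bound

**Theorem 6** *For every $\varepsilon>0$ there is a finite set $R$ in the rectilinear plane on which every run of Algorithm 1 returns a tree of weight at least $(\frac43-\varepsilon)\,opt$.*

We build a gadget on which the heuristic pays almost $20$ while the optimum pays at most $15$. The gadget also needs *wires*, which are segments densely filled with terminals, and for these both pay in full. However, the gadget contains less wire than it can replace. Repeated substitution therefore makes the wires negligible.

**The gadget.** Fix a rational $\alpha\in(0,\frac1{20}]$, and put $\lambda=2-\alpha$ and $\beta=3-\alpha$. Let $O$ be the origin, and let
$$C_0=(\lambda,0),\qquad A_0=(2+\alpha,-\alpha),\qquad B_0=(2+\alpha,1+\alpha),$$
$$A_0'=A_0+(1,-1),\qquad B_0'=B_0+(1,1).$$
Let $W_0$ be the union of the segment $A_0B_0$ and the segment from $C_0$ to $(2+\alpha,0)$. Objects with index $i\in\mathbb Z_4$ are obtained by $i$ counterclockwise quarter turns about $O$. The gadget $\Gamma$ consists of:

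- the four sets $W_i$;
- the six points $A_i',B_i'$ other than $B_2'$ and $A_3'$;
- the ray going right from $B_0'$;
- the path going left from $A_2'$ to $(-10,1+\alpha)$, up to $(-10,2+\alpha)$, and then left to infinity.

Outside the strip $-10\le x\le3+\alpha$, the gadget coincides with the line $y=2+\alpha$. Inside it, the segments have total length $4(1+4\alpha)+(7-\alpha)+1$. This is less than the width of the strip by
$$1-14\alpha\ge\tfrac14.\tag{3}$$

The *nodes* are the named points and the junctions and bends of the segments. The gadget has two states. When it is *open*, $O$ is absent. When it is *closed*, $O$ is present. In either state the connected components are called *bodies*, and the six bodies containing a point $A_i'$ or $B_i'$ are *outer*.

We join the bodies into a tree by *links*:

- in both states, the six links $A_iA_i'$ and $B_iB_i'$, of length $2$;
- in the open state, the three links $B_iC_{i+1}$ for $i=3,0,1$, of length $\beta$;
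- in the closed state, the four links $OC_i$, of length $\lambda$.

Closing the gadget saves $3\beta-4\lambda=1+\alpha$ and leaves links of total length $20-4\alpha$. On the other hand, $\{A_1,A_1',B_0,B_0'\}$ is spanned by a tree of length $5$, made of the segment $A_1B_0'$ and two vertical unit segments. This tree and two of its rotations join all the bodies of $\Gamma$ at total cost $15$.

Let $u(y,z)$ be the length of the longest link on the tree path from $y$ to $z$, and $0$ within a body. A *transversal* is a set $K$ of two, three or four points in distinct bodies. Its *excess* is $e(K)=u(K)-c(K)$. The set $\{C_0,C_1,C_2,C_3\}$ is the *cross*, and its only center is $O$.

**Lemma 7** *Let $K$ be a transversal of the gadget.*

*(a) If the gadget is closed or $|K|=2$, then $e(K)\le0$, with equality only if $K$ consists of nodes.*

*(b) If the gadget is open, then $e(K)\le1+\alpha$, with equality exactly for the cross.*

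*Proof:* Up to rotation, the distances between bodies are as follows. Each distance in the first six rows is attained only at a pair of nodes.

| bodies | distance |
|---|---|
| $O,W_0$ | $\lambda$ |
| $W_0,A_0'$ and $W_0,B_0'$ | $2$ |
| $W_0,W_1$ | $\beta$, at $B_0,C_1$ |
| $W_0,A_1'$ and $B_0',W_1$ and $B_0',A_1'$ | $3$ |
| $A_0',B_0'$ | $3+2\alpha$ |
| $W_0,W_2$ | $2\lambda$, only at $C_0,C_2$ |
| $O$ and an outer body | more than $4$ |
| all other pairs | at least $5$ |

This proves (a) for pairs. In the closed state we have $u\le2$, and $u=\lambda$ between distinct bodies among $O,W_0,\dots,W_3$. So in that state the table also gives
$$w(y,z)\ge u(y,z)+1\quad\text{for }y,z\text{ in distinct unlinked bodies},\tag{4}$$
with equality only at nodes.

The star cost of a triple is half the sum of its three distances, and is also the width plus the height of its bounding box. The star cost of a quadruple is at least $w(y,z)+w(y',z')$ for each division into pairs $yz$, $y'z'$.

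*Case 1: closed, $|K|=3$.* Let the three values of $u$ be $p\le q=q$. If at most one pair of bodies is linked, (4) gives $2c(K)\ge p+2q+2\ge2u(K)$, with equality only at nodes. Otherwise there are three possibilities.

- For the bodies $W_i,O,W_j$, the bounding box gives $c(K)\ge2\lambda=u(K)$, with equality only for $C_i,O,C_j$.
- For $O$, $W_i$ and an outer body, $c(K)>4>u(K)$.
- For $A_i',W_i,B_i'$, the bounding box gives $c(K)\ge4+2\alpha>u(K)$.

*Case 2: closed, $|K|=4$.* If some division $yz,y'z'$ has no linked pair, then $c(K)\ge u(y,z)+u(y',z')+2\ge u(K)$, with equality only at nodes.

Otherwise choose a linked pair from each of the three divisions. These pairs meet pairwise and form no triangle, so they share a body. If it is $O$, then two of the other three bodies are opposite, and $c(K)\ge2\lambda+\lambda=u(K)$, with equality only at nodes. If it is $W_i$, pairing $O$ with an outer body gives $c(K)>4+2>u(K)$. This completes (a).

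*Case 3: open.* Let *cluster* $i$ consist of $W_i$ and the outer bodies linked to it. Distinct clusters are at distance at least $\beta$, and opposite ones at distance at least $2\lambda$. Suppose $K$ meets $m$ clusters.

- Let $m\le2$. Closing the gadget changes the classes of $K$ only for $\lambda\le t<\beta$, and lowers their number by at most $m-1$. So (a) gives $e(K)\le m-1\le1$.
- Let $m=|K|=3$. Two of the clusters are opposite, so $e(K)\le2\beta-(\beta+\lambda)=1$.
- Let $m=3$ and $|K|=4$. The cluster met twice contains a point of $K$ in an outer body. This point is at distance at least $5$ from one of the other two clusters that meet $K$. So $c(K)\ge5+\beta>2+2\beta=u(K)$.
- Let $m=4$. Then $u(K)=3\beta$ and $c(K)\ge4\lambda$, with equality exactly for the cross. $\square$

**The recursion.** A *layout* is a finite union of isolated nodes and of axis-parallel *wires* between nodes, built as follows. We start from one wire of length $1$. To *refine* a layout, choose a small rational $s>0$. In the middle half of each wire, of length $L$ say, mark $\lfloor L/(200s)\rfloor$ consecutive *slots* of length $100s$ with rational endpoints. Replace each slot by the part of $\Gamma$ with $|x|\le50$, scaled by $s$ and placed so that the line $y=2+\alpha$ runs along the wire. These copies are gadgets of *scale* $s$.

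A *state* of a layout declares each of its gadgets open or closed. In each state the wires and links form a tree, and we define bodies, $u$, transversals and excess as before. Let $G$ be $1+\alpha$ times the largest scale of an open gadget, and $G=0$ if all gadgets are closed. Put $G_K=0$ if $|K|=2$, and $G_K=G$ otherwise.

**Lemma 8** *Suppose each refinement uses a sufficiently small scale. Then in every state, every transversal satisfies $e(K)\le G_K$. Equality implies that $K$ consists of nodes and, if $G_K>0$, that $K$ is the cross of a largest open gadget.*

*Proof:* The initial layout has no transversal. Suppose the statement holds for some layout, which we call old. The union $M$ of the closed middle halves of its wires is compact and contains no node. There are finitely many states and bodies, and $e$ is continuous on each product of distinct bodies. So there is a $\xi>0$ such that
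$$e(K)\le G_K-\xi\quad\text{for all old states and all old transversals }K\text{ meeting }M.\tag{5}$$

Fix a state of the refined layout. It restricts to an old state, whose value of $G$ is no larger. Map each point $y$ of a new gadget, including its center if present, to its orthogonal projection $\bar y\in M$ on the old wire. For all other points put $\bar y=y$. Then $w(y,\bar y)\le6s$. The *old body* of $y$ is the body of $\bar y$ in the old layout.

Take $s<\xi/30$ so small that the following hold.

- The new gadgets meet the rest of the layout only at the ends of their slots.
- All old links are longer than $3s$. Hence $u(y,z)$ equals the old value $u(\bar y,\bar z)$ if the old bodies of $y$ and $z$ differ, and is at most $3s$ otherwise.
- Any two points of distinct new bodies at distance at most $6s$ lie in the same new gadget, away from the ends of its slot. This is possible because $M$ stays away from all old nodes, and each gadget differs from the old wire only near the middle of its slot.

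We argue by induction on $|K|$, giving singletons excess $0$. Let $x$ be a center of $K$. Suppose that two points $y,z\in K$ have the same old body and $w(x,y)>3s$. Deleting $y$ lowers $u(K)$ by at most $3s$ and $c(K)$ by more than $3s$, so $e(K)<e(K\setminus\{y\})\le G_K$. We may therefore assume that points of $K$ with the same old body are within $6s$ of each other, and so lie in one new gadget.

*Case 1: $K$ meets only one old body.* Then $K$ lies in one new gadget, and Lemma 7 gives the statement.

*Case 2: $K$ meets no new gadget.* Then $K$ is an old transversal and its excess is unchanged. If $e(K)$ equals the new value of $G_K$, then the old and new values agree, so the conditions for equality carry over.

*Case 3: $K$ meets a new gadget and at least two old bodies.* Choose one point of $K$ from each old body that it meets, including a point of a new gadget. Their projections form an old transversal $\bar K$ that meets $M$. We have $u(K)\le u(\bar K)+6s$ and $c(K)\ge c(\bar K)-24s$. By (5), $e(K)\le G_K-\xi+30s<G_K$. $\square$

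*Proof of Theorem 6:* Take a layout as in Lemma 8. Choose $\tau>0$ such that all nodes and all gadget centers lie in $\tau\mathbb Z^2$. Let $R$ be the set of points of this lattice on the layout, without the gadget centers.

For a given state, let $S$ consist of $R$ and the centers of the closed gadgets. By the case $|K|=2$ of Lemma 8, the links and the steps of length $\tau$ along the wires form a minimum spanning tree of $S$. Thus $u_S=u$ between distinct bodies, and $u_S=\tau$ between distinct points of one body.

Let $K\subseteq S$ with $|K|\le4$. It has a center on the lattice. If two points of $K$ lie in one body, one of them is at distance at least $\tau$ from that center, and deleting it does not lower $u_S(K)-c(K)$. So Lemmas 1 and 8 give $g(S)=G$. If $G>0$, the only maximizing sets $K$ are the crosses of the largest open gadgets, since a deletion leaves at most three points. Hence step 3 must add the center of such a gadget.

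Deleting a center reopens its gadget and strictly increases $mst(S)$, so step 4 never deletes anything. The algorithm therefore closes all the gadgets and stops.

Let $\Lambda$ be the total length of the wires and $\Sigma$ the sum of the scales of all gadgets. The output weighs $\Lambda+(20-4\alpha)\Sigma$, whereas $opt\le\Lambda+15\Sigma$. By (3), $\Lambda=1-(1-14\alpha)\Sigma$.

For small $s$, a wire of length $L$ receives at least $L/(400s)$ gadgets. So each refinement multiplies $\Lambda$ by at most $1-\frac1{1600}$. As the number of refinements grows, $\Lambda/\Sigma\to0$, and the resulting lower bound on the ratio tends to $(20-4\alpha)/15$. It remains to choose $\alpha$ small. $\square$

## 6 General and quasi-bipartite graphs

In a general metric the added point may have many neighbors, and the argument of Section 3 fails. We use instead the distance from that point to its nearest neighbor. This is the *loss* of its star in the sense of Karpinski and Zelikovsky [9], a notion also central to [13].

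**Theorem 9** *In a finite metric space, Algorithm 1 returns a tree of weight at most $(\frac53+\frac43\ln\frac54)\,opt<1.965\,opt$. In the shortest-path metric of a quasi-bipartite graph, the weight is at most $1.367\,opt$.*

Let $S_0=R,S_1,\dots$ be the successive sets tested in step 2, and put $g_j=g(S_j)$. Fix a tolerance $\gamma\ge0$, which is needed only for Section 7. For $g\ge0$, let $j(g)$ be the first index with $g_j\le g+\gamma$. For $K\subseteq R$ define
$$\kappa_g(t)=\frac t{(g+t)^2},\qquad \Psi(K)=\int_0^\infty\!\!\int_0^\infty\kappa_g(t)\,\rho_{S_{j(g)}}(K,t)\,dt\,dg.$$
Note that $\int_0^a\kappa_g(t)\,dg=a/(a+t)$, which tends to $1$ as $a\to\infty$. Since $K\subseteq S_j$ for all $j$, it follows that $\Psi(K)\le mst(K)$. Put $\mu=\ln\frac54-\frac15>0$.

**Lemma 10** *(a) If $\mathcal H$ connects $R$, then $mst(S_{j(0)})\le\sum_{K\in\mathcal H}\Psi(K)$.*

*(b) If the points of a triple $K$ are within distances $l_0\le l_1\le l_2$ of some point of $V$, then*
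$$\Psi(K)\le l_0+l_1+l_2+\tfrac45l_0+\mu(l_0+l_2)+\gamma.$$

*(c) If $|K|\ge4$, then $\Psi(K)\le1.367\,c(K)+\gamma$.*

*Proof:* (a) Let the point added to $S_j$ be at distance $\ell_j$ from $S_j$, and put $D_j(t)=(\nu(t)-1)^+$, with $\nu$ as in Lemma 1. Then $D_j$ vanishes for $t<\ell_j$, and $\int D_j=g_j+\ell_j$. The iteration lowers $\rho(R,t)$ by at most $D_j(t)$. Since $j<j(g)$ implies $g<g_j$ and $j<j(0)$,
$$mst(R)-\Psi(R)\le\sum_{j<j(0)}\int_{\ell_j}^\infty D_j(t)\frac{g_j}{g_j+t}\,dt\le\sum_{j<j(0)}g_j\le mst(R)-mst(S_{j(0)}).$$
Finally, $\rho_S(R,t)\le\sum_{K\in\mathcal H}\rho_S(K,t)$ because $\mathcal H$ connects $R$.

(b) If $l_0=0$, use $\Psi(K)\le mst(K)$. Otherwise put $d=l_0+l_2$ and $\bar\rho(t)=[t<l_0+l_1]+[t<d]$. For each $g$, the function $\Delta(t)=\bar\rho(t)-\rho_{S_{j(g)}}(K,t)$ is nonnegative. By Lemma 1, $\int\Delta\ge l_0-g-\gamma$.

The same lower bound holds for the integral over $[l_0,d]$. This is clear if $\Delta$ vanishes below $l_0$. If it does not, then $\Delta\ge1$ on $[l_0,l_0+l_1)$, because $\rho$ is nonincreasing in $t$.

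For $g\le l_0$, the function $\kappa_g$ decreases on $[l_0,d]$. Therefore
$$\Psi(K)\le2l_0+l_1+l_2-\int_0^{l_0}(l_0-g-\gamma)\,\kappa_g(d)\,dg\le l_0+l_1+l_2+d\ln\Big(1+\frac{l_0}d\Big)+\gamma.$$
Now use $\ln(1+r)\le\frac45r+\mu$, the tangent bound at $r=\frac14$.

(c) Let $x$ be a center of $K$, at distances $l_0\le\dots\le l_m$ from its points $y_0,\dots,y_m$. If $l_0=0$, then $\Psi(K)\le mst(K)\le c(K)$. Otherwise rescale all lengths, and $\gamma$, so that $l_0=1$.

Fix $g$. For $t\ge1$ put $f(t)=\rho_{S_{j(g)}}(\{y_i:l_i\le t\},t)$, and for $t<1$ put $f(t)=0$. Then
$$\rho_{S_{j(g)}}(K,t)\le f(t)+|\{i\ge1:l_i>t\}|,$$
so $\Psi(K)\le c(K)-1+\iint\kappa_gf$.

Lemma 1, applied to $x$, gives $\int f\le1+g+\gamma$. For $t\ge1$ we have $\kappa_g(t)\le(1+g)^{-2}$ when $g\le1$, and $\kappa_g(t)\le1/(4g)$ always. So the range $g\le3$ contributes to the double integral at most
$$\ln2+\tfrac12+\tfrac14\ln3+\gamma<1.4679+\gamma.$$

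Since $w(y_0,y_i)\le l_i+1$, we also have $f(t)\le|\{i\ge1:l_i\le t<l_i+1\}|$. By concavity, the range $g>3$ contributes at most
$$\sum_{i\ge1}\int_{l_i}^{l_i+1}\frac{t\,dt}{t+3}\le\sum_{i\ge1}\frac{l_i+1/2}{l_i+7/2}\le\sum_{i\ge1}\frac{l_i}3=\frac{c(K)-1}3.$$
Altogether $\Psi(K)\le\frac43c(K)+0.1346+\gamma$, and $c(K)\ge4$. $\square$

*Proof of Theorem 9:* We use a decomposition into triples of the kind found in [3, 15]. By adding edges of length zero, represent an optimal tree as a rooted tree whose leaves are the terminals and whose internal nodes have two children each.

For an internal node $v$, take the leaf nearest to $v$ in each of its two subtrees, breaking ties consistently. Let $e_v$ be this pair of leaves, let $a_v\le b_v$ be their tree distances from $v$, and put $L_v=a_v+b_v$. The pairs $e_v$ connect $R$, and $\Psi(e_v)\le L_v$.

Let $A$ be the sum of $a_v$ over the nonroot internal nodes. The number $L_v$ is the length of the two edges below $v$ plus the values of $a$ at its internal children. Hence
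$$\sum_vL_v=opt+A,\qquad A\le\sum_vb_v\le opt.$$

If the internal node $v$ has parent $p$, then $e_v\cup e_p$ is a triple at tree distances $a_v$, $b_v$ and $L_p-a_v$ from $v$. The least of these is at most $a_v$. Since $a_v\le b_p$, the least plus the greatest is at most $\max(L_v,L_p)\le2b_p+b_v-a_v$. By Lemma 10(b),
$$\Psi(e_v\cup e_p)\le L_v+L_p-\tfrac15a_v+\mu(2b_p+b_v-a_v)+\gamma.$$

Split the edges between internal nodes into three matchings. Each matching gives a family that connects $R$, obtained by merging $e_v$ and $e_p$ for each of its edges $vp$. Averaging Lemma 10(a) over the three families, and then using $A\le opt$, we get
$$mst(S_{j(0)})\le opt+A-\frac A{15}+\frac\mu3(5\,opt-A)+\frac{n\gamma}3\le\Big(\frac53+\frac43\ln\frac54\Big)opt+\frac{n\gamma}3.\tag{6}$$

In a quasi-bipartite graph, the full components of an optimal tree are edges and stars. Let $\mathcal H$ be the family of their terminal sets, so that $c(\mathcal H)\le opt$. If $|K|\le3$, then $\Psi(K)\le mst(K)\le\frac43c(K)$. At most $n/3$ of the sets are larger. So parts (a) and (c) of Lemma 10 give
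$$mst(S_{j(0)})\le1.367\,opt+\frac{n\gamma}3.\tag{7}$$
Taking $\gamma=0$ in (6) and (7) proves the theorem. $\square$

The choice of a best point cannot be dropped from the first statement of Theorem 9. Take terminals $t_1,\dots,t_n$ and nonterminals $y,x_2,\dots,x_{n-1}$, and write $x_1=t_1$. For all $i$ and for $2\le k\le n-1$, put
$$w(y,t_i)=w(x_k,t_k)=w(x_k,x_{k-1})=1,\qquad w(x_k,t_{k+1})=2-k/n.$$
Let all other distances be $2$. This is a metric, since all distances lie in $[1,2]$.

We have $mst(R)=2(n-1)$ and $mst(R\cup\{x_2,\dots,x_k\})=2(n-1)-k/n$. So the points $x_k$ can be added in order, each with positive gain, and each keeps degree at least three. After that, $y$ does not help, since a tree on all $2n-1$ points weighs at least $2n-2$. The output weighs more than $2n-3$, while $opt\le n$. Thus the version that accepts any improving point has ratio $2$.

## 7 Running time

In the plane, step 3 need only examine the at most $n^2$ points each of whose coordinates is a coordinate of a terminal, because every subset of this grid has a center on the grid. Let $q$ be the number of candidates, so that $q\le n^2$ in the plane and $q\le|V|$ in a finite space.

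By Lemma 3, the guarantee in the plane is reached within $\lceil(n-1)/6\rceil$ iterations. In a finite space, take $\gamma=opt/(500n)$. The total gain is at most $mst(R)-opt\le opt$, so $j(0)\le500n$. The last term in (6) and (7) is then $opt/1500$. This proves the following result.

**Theorem 11** *In the rectilinear plane, Algorithm 1 stopped after at most $\lceil(n-1)/6\rceil$ iterations is a $\frac43$-approximation algorithm. Stopped after at most $500n$ iterations, it has ratio less than $1.965$ in finite metrics and less than $1.37$ on quasi-bipartite graphs. Given the distances, it uses $O(nq)$ minimum spanning tree computations on $O(n)$ points, whatever the size of the weights.*

Theorem 11 bounds the time needed to reach the guarantees. It does not bound the time needed to reach a local optimum.

## References

[1] S. Arora, Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45, 1998, 753–782.

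[2] P. Berman, U. Fößmeier, M. Karpinski, M. Kaufmann and A. Zelikovsky, Approaching the 5/4-approximation for rectilinear Steiner trees. *ESA '94*, LNCS 855, 60–71.

[3] A. Borchers and D.-Z. Du, The $k$-Steiner ratio in graphs. *SIAM Journal on Computing*, 26, 1997, 857–869.

[4] J. Byrka, F. Grandoni, T. Rothvoß and L. Sanità, Steiner tree approximation via iterative randomized rounding. *Journal of the ACM*, 60, 2013, Article 6.

[5] J. Griffith, G. Robins, J.S. Salowe and T. Zhang, Closing the gap: near-optimal Steiner trees in polynomial time. *IEEE Transactions on Computer-Aided Design*, 13, 1994, 1351–1365.

[6] F.K. Hwang, On Steiner minimal trees with rectilinear distance. *SIAM Journal on Applied Mathematics*, 30, 1976, 104–114.

[7] A.B. Kahng and G. Robins, A new class of iterative Steiner tree heuristics with good performance. *IEEE Transactions on Computer-Aided Design*, 11, 1992, 893–902.

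[8] A.B. Kahng and G. Robins, *On Optimal Interconnections for VLSI*. Kluwer, 1995.

[9] M. Karpinski and A. Zelikovsky, New approximation algorithms for the Steiner tree problems. *Journal of Combinatorial Optimization*, 1, 1997, 47–65.

[10] S. Rajagopalan and V.V. Vazirani, On the bidirected cut relaxation for the metric Steiner tree problem. *SODA '99*, 742–751.

[11] R. Rizzi, On Rajagopalan and Vazirani's 3/2-approximation bound for the Iterated 1-Steiner heuristic. *Information Processing Letters*, 86, 2003, 335–338.

[12] G. Robins and J.S. Salowe, Low-degree minimum spanning trees. *Discrete & Computational Geometry*, 14, 1995, 151–165.

[13] G. Robins and A. Zelikovsky, Improved Steiner tree approximation in graphs. *SODA 2000*, 770–779.

[14] M. Zachariasen, The rectilinear Steiner tree problem: a tutorial. In *Steiner Trees in Industry*, Kluwer, 2001, 467–507.

[15] A. Zelikovsky, An 11/6-approximation algorithm for the network Steiner problem. *Algorithmica*, 9, 1993, 463–470.

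[16] *From Steiner Forest to Steiner Tree: Breaking the ln 4 Barrier*. arXiv:2612.21415, 2026.
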